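# Local Partitioning for Directed Graphs Beyond the Square Root, Using Only Outlinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local partitioning of an ergodic Markov chain, not necessarily reversible, by algorithms that know the stationary distribution $\pi$ and follow only outlinks. Let $S$ be a set with $\pi(S)\le 1/2$ and conductance at most $\alpha$. Andersen, Chung, and Lang showed that a PageRank sweep from a $\pi$-random seed in $S$ finds a set of conductance $O(\sqrt{\alpha\log|S|})$ with probability at least $1/2$. Given estimates of $|S|$ and $\pi(S)$ within a factor of two, we obtain conductance $O(\alpha\log|S|)$ from the same random seed. For fixed $\varepsilon\in(0,1]$, our algorithm reads $O(|S|^{2+\varepsilon}\alpha^{-4})$ vertices when $\pi(S)|S|^{1+\varepsilon}$ is below a small constant, and reads the whole chain otherwise. This is one end of a trade-off: under an analogous smallness condition, $O(|S|^{1+\varepsilon}\alpha^{-4})$ vertices already suffice for an exponent strictly greater than $1/2$. The bound $O(\alpha\log|S|)$ is optimal, in the worst case, for outlink algorithms that read $o(\sqrt{n/|S|})$ of the $n$ vertices.

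## 1. Introduction

A crawler in a directed network can list the links that leave a page, but usually not the links that point to it. It is therefore useful to know how good a cut can be found by moving forward from a single vertex. Andersen, Chung, and Lang gave an answer for every ergodic Markov chain whose stationary distribution $\pi$ has been computed in advance [Andersen et al. 08, Theorem 3.1]. If $\pi(S)\le1/2$ and $S$ has conductance at most $\alpha/16$, then a sweep over a personalized PageRank vector, started from a $\pi$-random vertex of $S$, finds conductance $O(\sqrt{\alpha\log|S|})$ with probability at least $1/2$.

Most later work concerns undirected graphs. Evolving sets and truncated random walks achieve conductance $O(\sqrt{\alpha/\varepsilon})$, at the price of a factor $\mathrm{vol}(S)^{O(\varepsilon)}$ in the work [Andersen et al. 16, Kwok and Lau 12]. Recent algorithms make the PageRank method of [Andersen et al. 06] faster, while keeping its square-root guarantee [Wei and Yang 26, Cui et al. 26, Li et al. 26]. The square root can be avoided when the target is well connected internally, or when a seed set with substantial overlap is supplied [Zhu et al. 13, Orecchia and Zhu 14, Wang et al. 17, Fountoulakis et al. 20, Liu and Gleich 20]. Undirected methods can be applied to a directed chain by symmetrizing it, but this requires inlinks. A later treatment of weighted directed graphs again gives a square-root bound [Li et al. 24].

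In this paper we remove the square root for arbitrary ergodic chains, using only outlinks and assuming nothing about the internal structure of $S$. Our algorithm is given $\pi$, $\alpha$, a bound $k\ge|S|$, and an estimate of $\pi(S)$ within a factor of two. It has a parameter $\sigma\in[0,1]$ that trades conductance against work. The table shows three settings, for fixed $\varepsilon\in(0,1]$.

| $\sigma$ | Conductance | Vertices read | Valid when this is below a small constant |
|---|---|---|---|
| $\varepsilon/2$ | $O((\alpha\log k)^{1/(2-\varepsilon/2)})$ | $O(k^{1+\varepsilon}\alpha^{-4})$ | $\pi(S)k^{\varepsilon}$ |
| $1/2$ | $O((\alpha\log k)^{2/3})$ | $O(k^{32/27+\varepsilon}\alpha^{-4})$ | $\pi(S)k^{5/27+\varepsilon}$ |
| $1$ | $O(\alpha\log k)$ | $O(k^{2+\varepsilon}\alpha^{-4})$ | $\pi(S)k^{1+\varepsilon}$ |

For larger sets, a short reduction to known global algorithms gives conductance $O(\alpha\log k)$, without locality. We also prove that an outlink algorithm reading $o(\sqrt{n/|S|})$ vertices cannot guarantee conductance below a constant multiple of $\alpha\log|S|$. Thus the conductance in the last row is optimal, and the logarithm-free bounds known for undirected graphs cannot be obtained locally from outlinks.

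The improvement has a cost. Our work depends on a higher power of $1/\alpha$ than that of the PageRank and evolving-set algorithms, the optimal conductance uses roughly quadratic work in $k$, and the final sweep is replaced by a minimum cut computation.

Several ingredients come from earlier work. Our exploration procedure is a nonlinear version of the push method of [Andersen et al. 06]. Power-law diffusions for undirected graphs appear in [Fountoulakis et al. 20, Liu and Gleich 20], and the latter paper has both a nonlinear push and a smoothed power law like ours. The final minimum cut is the method of [Lang and Rao 04]. Testing an inequality against a negative power of its solution is a device from the theory of Harnack inequalities [Moser 61]. What we add is a flow rule that needs only outlinks, together with a weight function on $S$ that makes this device work for a nonreversible chain and a single seed.

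Section 2 gives definitions and describes the algorithm. Section 3 states the main theorem and derives it from four lemmas. Sections 4 and 5 apply it to strongly connected graphs and to the PageRank Markov chain. Section 6 contains the lower bound, and Section 7 lists open questions. The four lemmas are proved in Section 8.

## 2. Preliminaries

Let $M$ be an ergodic (irreducible and aperiodic) Markov chain on a set $V$ of $n$ vertices, with stationary distribution $\pi$. A *link* is a pair $(u,w)$ with $M(u,w)>0$. We write
$$Q(u,w)=\pi(u)M(u,w),$$
and extend $\pi$ and $Q$ to sets by summation. Stationarity gives $Q(u,V)=Q(V,u)=\pi(u)$. We write $1_v$ for the indicator of $v$, and $x_+=\max(x,0)$.

### 2.1. Conductance and Minimum Cuts

For $T\subseteq V$, let $\pi(\partial T)=Q(T,V\setminus T)$, which also equals $Q(V\setminus T,T)$. Let $\bar\pi(T)=\min(\pi(T),1-\pi(T))$. The *conductance* of a nonempty proper subset $T$ is
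$$\Phi_M(T)=\frac{\pi(\partial T)}{\bar\pi(T)}\le 1 .$$

**Proposition 2.1.** *Given $U\subseteq V$ and $g:U\to\mathbb R$, one minimum cut computation on the outlinks of $U$ finds a set $T\subseteq U$ minimizing $\pi(\partial T)-\sum_{u\in T}g(u)$.*

To see this, give the links capacities $Q$ and merge $V\setminus U$ into a sink. Join a source to each $u\in U$ with capacity $g(u)_+$, and join $u$ to the sink with capacity $(-g(u))_+$. The cut with source side $T$ has the stated value plus a constant.

**Definition 2.2.** *Reading* a vertex $u$ reveals $\pi(u)$ and, for each link $(u,w)$, the vertex $w$ and the numbers $M(u,w)$ and $\pi(w)$. An *outlink algorithm* may read its seed and any vertex revealed so far. It outputs a set of vertices that it has read.

Running times count operations on real numbers, including logarithms and powers.

### 2.2. A Nonlinear Version of PageRank

For $\sigma\in[0,1]$, define
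$$\omega(\sigma)=\sup_{0<\rho\le1}\left(\rho^{1-\sigma}(1-\rho)-\rho\right).$$
Since $\rho^{1-\sigma}\le\sigma+(1-\sigma)\rho$, we have $0\le\omega(\sigma)\le\sigma$. Direct calculation gives $\omega(1/2)=5/27$ and $\omega(1)=1$.

The algorithm takes five numerical inputs: $\alpha\in(0,1]$, $k\ge2$, $\mu\in(0,1]$, $\sigma\in[0,1]$, and $\varepsilon\in(0,1]$. They determine the following parameters, whose constants we have not optimized:
$$K=\omega(\sigma)+\varepsilon,\qquad L=1+K,\qquad \gamma=\frac{\varepsilon}{50},\qquad c=\frac{\varepsilon^2}{3600},$$
$$\Lambda=3\ln(8k),\qquad \kappa=24\alpha(\Lambda+5),\qquad \delta=(\kappa/c)^{1/(2-\sigma)},$$
$$\eta=\frac{\kappa\delta^\sigma}{6},\qquad \tau=\frac{1}{11\kappa\mu(320k)^K},\qquad \tau_0=\kappa^L\tau .$$
The conductance we aim for is $3\delta$, so only the case $\delta\le1/3$ is of interest. We assume $\delta\le 1/3$ in the rest of this section and in Lemmas 3.2–3.4. Then
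$$\varepsilon\le K\le 2,\qquad \alpha\le\kappa\le\delta\le\tfrac13,\qquad \tau_0\le\tau .$$

**Definition 2.3.** Let $\theta$ be the odd function on $\mathbb R$ with
$$\theta(a)=\begin{cases}a\,\delta^{-\sigma}&0\le a\le\delta,\\ a^{1-\sigma}&\delta\le a\le1,\\ 1&a\ge1.\end{cases}$$
Let $\Theta(a)=a\,\theta(a)\ge 0$ and $\Gamma(a)=K+\gamma(1+\varepsilon/3)\,\theta(a)$.

The next facts can be read off from the definition.

**Proposition 2.4.**

1. *The function $\theta$ is nondecreasing and $\delta^{-\sigma}$-Lipschitz, and $|\theta|\le1$.*
2. *The ratio $\theta(a)/a$ is nonincreasing on $(0,\infty)$. In particular, $\theta(2a)\le2\theta(a)$ for $a\ge0$.*
3. *The ratio $\theta(a)/a^{1-\sigma}$ is nondecreasing on $(0,1]$.*

**Definition 2.5.** Given a seed $v$ and a function $f:V\to[\tau_0,\infty)$, define
$$m(u,w)=1+\gamma\,\theta\!\left(\ln\frac{f(u)}{f(w)}\right),\qquad F(u,w)=Q(u,w)\,(f(u)-\tau_0)\,m(u,w),$$
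$$p(u)=1_v(u)+\sum_wF(w,u)-\sum_wF(u,w).$$

Thus $p$ is the mass left at each vertex after a unit placed at $v$ is moved by the flow $F$. If $\gamma$ and $\tau_0$ were zero, the equations $p(u)=\kappa\pi(u)f(u)$ would make $p$ the personalized PageRank vector with jump probability $\kappa/(1+\kappa)$. The factor $m$ increases the flow on links along which $f$ falls, and reduces it on links along which $f$ rises.

---

**Algorithm 1.** (Local partitioning by nonlinear pushes.)

*Offline preprocessing:* Compute $\pi$.

*Local computation from a seed $v$:*

1. Let $A=\{u:\pi(u)\ge\alpha\mu/(2k)\}$, and start with $f=\tau_0$ everywhere. Both are represented implicitly.
2. While some $u\in A$ has $p(u)>\kappa\pi(u)f(u)$, *push* $u$: multiply $f(u)$ by $1+\eta$, and update $F$ and $p$.
3. Let $U=\{u:f(u)>\tau\}$.
4. Output a set $T\subseteq U$ minimizing $\pi(\partial T)-3\delta\,\pi(T)$, using Proposition 2.1.

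---

A link carries flow only if its tail has been pushed. Hence it suffices to read the seed and the pushed vertices, and each pushed vertex other than $v$ has been revealed before its first push. So Algorithm 1 is an outlink algorithm.

## 3. Local Partitioning for Ergodic Markov Chains

Our main result is the following.

**Theorem 3.1.** *Let $M$ be an ergodic Markov chain with stationary distribution $\pi$. Let $S$ be a nonempty set with $\pi(S)\le\frac12$ and $\Phi_M(S)\le\alpha\le1$. Let $k\ge\max(|S|,2)$ and $\pi(S)\le\mu\le2\pi(S)$. Let $\sigma\in[0,1]$, $\varepsilon\in(0,1]$, and $K=\omega(\sigma)+\varepsilon$.*

*There is an outlink algorithm with inputs $\alpha,k,\mu,\sigma,\varepsilon$ such that, if its seed $v$ is drawn from $S$ with probability $\pi(v)/\pi(S)$, then with probability at least $\frac12$ it outputs a set $T$ with*
$$\Phi_M(T)=O\!\left(\left(\varepsilon^{-2}\alpha\log k\right)^{1/(2-\sigma)}\right).$$
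*If*
$$\mu(320k)^K\le 1/88,\tag{3.1}$$
*then the algorithm is deterministic, it reads $O(k^{1+K}\alpha^{-4})$ vertices, and $\pi(T)\le44\mu(320k)^K$. Otherwise, it may read the whole chain, and it runs in polynomial time. All implied constants are absolute.*

Taking $\sigma=1$, a fixed $\varepsilon$, and $k=|S|\ge2$ gives $\Phi_M(T)=O(\alpha\log|S|)$.

The plan is to show that the set $U$ in Algorithm 1 has a subset of small conductance. We combine $f$ with a weight function $y$ on the target set, which does not depend on the seed, to form $z=(e^yf)^{1/L}$. If $U$ has no subset of small conductance, then $z$ must vary considerably across links. The stopping condition of the algorithm bounds the same variation from above. For most seeds the two bounds are incompatible.

The first lemma describes the function computed by the pushes.

**Lemma 3.2.** *Step 2 of Algorithm 1 terminates. Let $j(u)$ be the number of pushes at $u$, and let $R=\{u:j(u)>0\}$. The final function $f$ has the following properties.*

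1. *$\sum_{u\in R}\pi(u)f(u)\le4/\kappa$, and $\sum_u\pi(u)j(u)\le4/(\kappa\eta\tau_0)$.*
2. *$f(u)\le f(v)$ for every $u$.*
3. *With $G(u,w)=Q(u,w)f(u)m(u,w)$, every $u\in A$ satisfies*
$$1_v(u)\le\sum_wG(u,w)-\sum_wG(w,u)+\kappa\pi(u)f(u)+2\tau_0\pi(u).$$

The second lemma will be applied to one link at a time. It never pairs a link with its reverse, which is why we do not need reversibility.

**Lemma 3.3.** *For real numbers $a$ and $b$, let $x=(b-a)/L$, $t=x+a$, and $d=(1-e^x)_+$. Then*
$$(1+\gamma\theta(a))(1-e^t)+c\,\Theta(d)\le-b+\Gamma(b)(e^x-1).$$

The third lemma supplies the weight function. The length $\Lambda$ of its range is the source of the logarithm in Theorem 3.1.

**Lemma 3.4.** *Let $X\subseteq V$ be nonempty. For $u\in X$ and $y:X\to\mathbb R$, let $\ell(u)=Q(u,V\setminus X)$ and*
$$\mathcal Ly(u)=\sum_{w\in X}Q(u,w)\big[y(u)-y(w)-\Gamma(y(w)-y(u))\big]+\sum_{w\in X}Q(w,u)\,\Gamma(y(u)-y(w)).$$
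*There is a function $y:X\to[-\Lambda,0]$ such that*

1. *$\mathcal Ly(u)+3\ell(u)\le\kappa\pi(u)$ whenever $y(u)>-\Lambda$;*
2. *$\mathcal Ly(u)+3\ell(u)\le5\ell(u)$ whenever $y(u)=-\Lambda$;*
3. *$\kappa\,\pi(\{u\in X:y(u)<0\})\le(\Lambda+5)\,\pi(\partial X)$.*

The last lemma handles targets that are too large for the local method.

**Lemma 3.5.** *Under the hypotheses of Theorem 3.1, suppose that (3.1) fails. Then a polynomial-time algorithm, given the whole chain, finds a set of conductance $O(\alpha\log k)$ with probability at least $\frac12$.*

We postpone the proofs of these lemmas to Section 8.

**Proof of Theorem 3.1.** It suffices to find a set of conductance $O(\delta)$. If $\delta>1/3$, output $\{v\}$. If $\delta\le1/3$ and (3.1) fails, read the whole chain, which is possible by irreducibility, and apply Lemma 3.5. This is enough because $\alpha\log k=O(\kappa)$ and $\kappa\le\delta$. In the remaining case, run Algorithm 1.

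*Locality.* Lemma 3.2(1) gives
$$\pi(U)\le\frac4{\kappa\tau}=44\mu(320k)^K\le\frac12,\qquad \pi(R)\le\frac4{\kappa\tau_0}\le44\mu(320k)^K\alpha^{-3}.\tag{3.2}$$
Each vertex of $R$ has measure at least $\alpha\mu/(2k)$, so $|R|=O(k^{1+K}\alpha^{-4})$.

*Good seeds.* Let $X=S\cap A$. Then $\pi(S\setminus X)\le\alpha\mu/2\le\alpha\pi(S)$, so $\pi(X)\ge\frac23\pi(S)$, and
$$\pi(\partial X)\le\pi(\partial S)+\pi(S\setminus X)\le2\alpha\pi(S)\le3\alpha\pi(X)=\frac{\kappa\,\pi(X)}{8(\Lambda+5)}.\tag{3.3}$$
Take $\ell$ and $y$ from Lemma 3.4. Call $v\in X$ *good* if $y(v)=0$ and $\pi(v)\ge\pi(X)/(8k)$. By Lemma 3.4(3) and (3.3), the first condition fails on a set of measure at most $\pi(X)/8$. The same is true of the second, because $|X|\le k$. The good vertices therefore have measure at least $\frac34\pi(X)\ge\frac12\pi(S)$.

Fix a good seed $v$. We will derive a contradiction from the assumption that
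$$\pi(\partial T)\ge3\delta\,\pi(T)\quad\text{for all }T\subseteq U.\tag{3.4}$$
This will show that the minimum in Step 4 is negative. By (3.2), the output then has conductance less than $3\delta$.

From here on, all sums range over $X$. Define
$$z(u)=\big(e^{y(u)}f(u)\big)^{1/L},\qquad d(u,w)=\Big(1-\frac{z(w)}{z(u)}\Big)_+,\qquad Z=\sum_u\pi(u)z(u),$$
$$\mathcal E=c\sum_{u,w}Q(u,w)z(u)\,\Theta(d(u,w))+\sum_u\ell(u)z(u).$$

*A lower bound on $\mathcal E$.* Let $T_\lambda=\{u\in X:z(u)>\lambda\}$. Since $y\le0$, we have $T_\lambda\subseteq U$ for $\lambda\ge\tau^{1/L}$. Hence (3.4) gives
$$\begin{aligned}\sum_{u,w}Q(u,w)z(u)d(u,w)+\sum_u\ell(u)z(u)&=\int_0^\infty\pi(\partial T_\lambda)\,d\lambda\\&\ge3\delta\int_{\tau^{1/L}}^\infty\pi(T_\lambda)\,d\lambda\ \ge\ 3\delta\big(Z-\tau^{1/L}\pi(X)\big).\end{aligned}$$
Every $d\ge0$ satisfies $\Theta(d)\ge\delta^{1-\sigma}(d-\delta)$, as one sees by considering $d\ge\delta$ and $d<\delta$ separately. Also $c\delta^{1-\sigma}\le1$ and $c\delta^{2-\sigma}=\kappa$. Therefore
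$$\mathcal E\ge c\delta^{1-\sigma}\Big(3\delta\big(Z-\tau^{1/L}\pi(X)\big)-\delta Z\Big)=2\kappa Z-3\kappa\tau^{1/L}\pi(X).\tag{3.5}$$

*An upper bound on $\mathcal E$.* Multiply the inequality of Lemma 3.2(3) by $z(u)/f(u)$ and sum over $u\in X$. Links entering $X$ from outside contribute nonpositive terms, which we drop. Links leaving $X$ contribute at most $2\sum_u\ell(u)z(u)$, because $m\le2$. Since $f\ge\tau_0$ and $y\le 0$, we have $\tau_0z(u)/f(u)\le\tau_0^{1/L}=\kappa\tau^{1/L}$. The result is
$$\frac{z(v)}{f(v)}\le\sum_{u,w}G(u,w)\left(\frac{z(u)}{f(u)}-\frac{z(w)}{f(w)}\right)+2\sum_u\ell(u)z(u)+\kappa Z+2\kappa\tau^{1/L}\pi(X).\tag{3.6}$$

For $u,w\in X$, apply Lemma 3.3 with $a=\ln(f(u)/f(w))$ and $b=y(w)-y(u)$. For these values,
$$e^x=\frac{z(w)}{z(u)},\qquad e^t=\frac{z(w)/f(w)}{z(u)/f(u)}.$$
After multiplication by $Q(u,w)z(u)$, the lemma reads
$$\begin{aligned}&G(u,w)\left(\frac{z(u)}{f(u)}-\frac{z(w)}{f(w)}\right)+c\,Q(u,w)z(u)\Theta(d(u,w))\\&\qquad\le Q(u,w)\Big[z(u)\big(y(u)-y(w)\big)+\Gamma\big(y(w)-y(u)\big)\big(z(w)-z(u)\big)\Big].\end{aligned}$$
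The right sides sum to $\sum_uz(u)\mathcal Ly(u)$. Adding $\mathcal E$ to both sides of (3.6) thus gives
$$\frac{z(v)}{f(v)}+\mathcal E\le\sum_uz(u)\big(\mathcal Ly(u)+3\ell(u)\big)+\kappa Z+2\kappa\tau^{1/L}\pi(X).$$
If $y(u)=-\Lambda$, then Lemma 3.2(2) and $L\le3$ imply $z(u)\le f(v)^{1/L}/(8k)$. Parts 1 and 2 of Lemma 3.4 now yield
$$\frac{z(v)}{f(v)}+\mathcal E\le2\kappa Z+\frac{5\pi(\partial X)}{8k}f(v)^{1/L}+2\kappa\tau^{1/L}\pi(X).\tag{3.7}$$

*Comparing the bounds.* Since $y(v)=0$, we have $z(v)/f(v)=f(v)^{-K/L}$. Combining (3.5) and (3.7), we obtain
$$f(v)^{-K/L}\left(1-\frac{5\pi(\partial X)f(v)}{8k}\right)\le5\kappa\tau^{1/L}\pi(X).\tag{3.8}$$
The seed is pushed at least once, because $\kappa\pi(v)\tau_0\le\kappa\mu\tau<1$. So Lemma 3.2(1) gives
$$f(v)\le\frac4{\kappa\pi(v)}\le\frac{32k}{\kappa\pi(X)}.$$
By (3.3), we also have $5\pi(\partial X)\le\kappa\pi(X)/8$. The factor in parentheses in (3.8) is therefore at least $1/2$. Raising (3.8) to the power $L=1+K$ gives
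$$1\le\big(10\kappa\pi(X)\big)^{1+K}\,\tau\,f(v)^K\le10\kappa\pi(X)\,\tau\,(320k)^K\le\frac{10}{11}.$$
This contradiction shows that (3.4) is false. □

## 4. Partitioning a Strongly Connected Graph

The lazy random walk on a strongly connected directed graph stays in place with probability $1/2$, and otherwise follows a uniformly chosen outgoing edge. This chain is ergodic, so Theorem 3.1 applies once $\pi$ is available. We now bound the running time.

The bound is simplest for Eulerian graphs, in which each vertex has equal in-degree and out-degree. For these graphs, $\pi$ is proportional to the out-degree. We write $\mathrm{vol}(S)$ for the sum of the out-degrees in $S$.

**Corollary 4.1.** *Let $M$ be the lazy random walk on a strongly connected unweighted directed graph. Assume the hypotheses of Theorem 3.1 and condition (3.1).*

1. *If all in-degrees and out-degrees are at most $\Delta$, the local computation takes time $O(\Delta k^{1+K}\alpha^{-6})$, plus one minimum cut computation on $O(\Delta k^{1+K}/\alpha)$ edges.*
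2. *If the graph is Eulerian, the local computation takes time $O(\mathrm{vol}(S)k^K\alpha^{-5})$, plus one minimum cut computation on $O(\mathrm{vol}(S)k^K)$ edges.*

**Proof.** We may assume that $\delta\le1/3$. Keep the vertices that are eligible for a push in a queue. A push at $u$ changes the flow only on the links leaving $u$ and the revealed links entering $u$, so its cost is proportional to the number of these links. Since $\eta\ge\kappa^2/6$ and $\kappa\ge\alpha$, Lemma 3.2(1) gives
$$\sum_u\pi(u)j(u)=O(\mu k^K\alpha^{-5}).$$
For the first claim, divide this bound and the bound on $\pi(U)$ in (3.2) by $\alpha\mu/(2k)$. For the second, multiply both by the number of edges in the graph. □

In the Eulerian case, rounding $3\delta$ up to a power of two in Step 4 allows the capacities to be scaled to integers. The minimum cut can then be found by the almost-linear-time algorithm of [Chen et al. 22].

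## 5. Partitioning the PageRank Markov Chain

For a graph that is not strongly connected, we follow [Andersen et al. 08] and pass to its PageRank Markov chain. Add a self-loop at each vertex, and let $W$ be the resulting random-walk matrix. For $\beta\in(0,1)$, let
$$M_\beta(u,w)=(1-\beta)W(u,w)+\beta/n .$$
The stationary distribution $\pi$ of this chain is the global PageRank vector. Although $M_\beta$ is dense, our algorithm need not examine its jump links.

**Corollary 5.1.** *Assume the hypotheses of Theorem 3.1 for $M_\beta$, together with (3.1) and $|S|\le n/2$. Given $\pi$, one can find with probability at least $\frac12$ a set $T$ with*
$$\Phi_{M_\beta}(T)=O\big((\varepsilon^{-2}\alpha\log k)^{1/(2-\sigma)}\big),$$
*by examining the outgoing edges of $O(k^{1+K}\alpha^{-4})$ vertices of the original graph.*

**Proof.** Route the jumps through a new vertex $*$. That is, define an ergodic chain $M'$ on $V\cup\{*\}$ by
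$$M'(u,w)=(1-\beta)W(u,w),\qquad M'(u,*)=\beta,\qquad M'(*,w)=1/n .$$
Its stationary distribution equals $\pi/(1+\beta)$ on $V$.

For nonempty $T\subseteq V$ with $\pi(T)\le1/2$, let $\Psi(T)=\pi(T)^{-1}\sum_{u\in T,\,w\in V\setminus T}\pi(u)W(u,w)$. Then
$$\Phi_{M_\beta}(T)=(1-\beta)\Psi(T)+\beta\Big(1-\frac{|T|}n\Big),\qquad \Phi_{M'}(T)=(1-\beta)\Psi(T)+\beta .$$
Hence $\Phi_{M_\beta}(T)\le\Phi_{M'}(T)$. Since $|S|\le n/2$, we also have $\Phi_{M'}(S)\le2\alpha$.

Apply Theorem 3.1 to $M'$ with the parameters $\min(2\alpha,1)$ and $\mu/(1+\beta)$, and with $*$ removed from $A$. Removing a vertex outside $S$ from $A$ does not affect the proof. The vertex $*$ is never read, and the output satisfies $T\subseteq V$ and $\pi(T)\le44\mu(320k)^K\le1/2$. So the bound on $\Phi_{M'}(T)$ carries over to $\Phi_{M_\beta}(T)$. □

## 6. A Lower Bound for Outlink Algorithms

We next show that the factor $\log|S|$ cannot be removed. The construction uses two familiar properties of the butterfly network: its last level is a logarithmically small fraction of its vertices, and the descendants of any one vertex form a tree.

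**Theorem 6.1.** *Let $r\ge2$ be an integer, let $s=r2^{r-1}$, and let $0<\alpha\le1/(2r)$. Let $n\ge2s$ be a multiple of $s$. There are a set $S$ of $s$ vertices and a distribution on ergodic $n$-vertex chains $M$, each with uniform $\pi$ and with $\Phi_M(S)\le\alpha$, such that the following holds.*

*For every seed $v\in S$ and every outlink algorithm, possibly randomized, that reads at most $q$ vertices, with probability at least $1-16q^2s/n$ every nonempty set $T$ of vertices read satisfies*
$$\Phi_M(T)\ge\tfrac14\,\alpha\log_2|S| .$$

**Proof.** A *block* has vertices $(i,x)$, with level $0\le i<r$ and $x\in\{0,1\}^{r-1}$. The coordinates of $x$ are numbered from $0$. For $i<r-1$, the vertex $(i,x)$ has edges to $(i+1,x)$ and to $(i+1,x')$, where $x'$ is $x$ with coordinate $i$ flipped. Take $n/s$ disjoint blocks, and let $S$ be one of them.

A *column* is a choice of a block and a string $x$, so there are $N=n/r$ columns. Choose independent uniform permutations $g_1,g_2$ of the columns. Join the last vertex of each column $C$ to the first vertices of $g_1(C)$ and $g_2(C)$. The chain $M$ follows each of the two outgoing edges with probability $\alpha r/2$, and otherwise stays in place. It is doubly stochastic. Only the last level of $S$ has edges leaving $S$, so $\pi(\partial S)\le\alpha\pi(S)$ for the uniform distribution $\pi$.

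The chain is ergodic unless $g_1$ and $g_2$ have a common invariant set of some size $i$ with $1\le i\le N/2$. That event has probability at most $\sum_{1\le i\le N/2}\binom Ni^{-1}\le1/2$. Our distribution is obtained by conditioning on ergodicity. It therefore suffices to bound the unconditioned failure probability by $8q^2s/n$, when the algorithm is shown uniform values of $\pi$ and is stopped after $q$ reads. We may assume $q\le N/2$, since otherwise this bound exceeds $1$.

Call a block *touched* if it contains the seed or a revealed vertex. The algorithm exposes at most $2q$ values of $g_1$ and $g_2$. Each new value is uniform among at least $N/2$ columns, and at most $2q$ blocks have been touched before it is exposed. The probability that some value lands in a previously touched block is thus at most
$$2q\cdot\frac{2q\cdot2^{r-1}}{N/2}=\frac{8q^2s}{n}.$$

Suppose that this does not happen. Then each touched block is entered at a single vertex, and all vertices read at level $i<r-1$ of that block agree with the entry vertex in coordinate $i$. The two in-neighbors of a vertex at level $i+1$ differ in that coordinate. Consequently, every vertex is the head of at most one edge whose tail has been read.

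For a set $T$ of vertices read, at least $|T|$ of the $2|T|$ outgoing edges therefore leave $T$. This gives $\Phi_M(T)\ge\alpha r/2\ge\frac14\alpha\log_2s$. □

## 7. Concluding Remarks

### 7.1. How Much Work Does the Optimal Conductance Require?

Theorems 3.1 and 6.1 determine, up to a constant factor, the best worst-case conductance that an outlink algorithm can guarantee while reading a number of vertices independent of $n$. They do not determine how many vertices are needed. We do not know whether $|S|^{1+o(1)}\mathrm{poly}(1/\alpha)$ reads suffice for conductance $O(\alpha\log|S|)$, and we make no claim that the exponent $\omega(\sigma)$ is optimal.

### 7.2. Cuts from Sweeps

The set of small conductance exhibited in our proof is a level set of $z$. This function depends on the unknown set $S$, which is why the algorithm ends with a minimum cut. We have not shown that a sweep over $f$ gives the same guarantee. As in the theorem of Andersen, Chung, and Lang, we also make no claim about the overlap of the output with $S$.

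## 8. Appendix: Proofs of the Lemmas

**Proof of Lemma 3.2.** The definition of $p$ gives $\sum_up(u)=1$ at all times. We claim that throughout the algorithm,
$$p\ge0,\qquad\text{and}\qquad p(u)\ge\tfrac14\kappa\pi(u)f(u)\ \text{ for every vertex $u$ pushed so far.}\tag{8.1}$$
This holds initially. Consider a push at $u$, and let $f$ denote the function before the push. For $w\ne u$, the flow $F(u,w)$ does not decrease and the flow $F(w,u)$ does not increase. So $p(w)$ does not decrease, and only $p(u)$ needs to be checked. A self-loop at $u$ has no effect on $p(u)$.

By Proposition 2.4(1), each factor $m(u,w)$ or $m(w,u)$ changes by at most $\gamma\delta^{-\sigma}\eta$. Hence $F(u,w)$ increases by at most
$$Q(u,w)f(u)\,\eta\,(2+\gamma\delta^{-\sigma}).$$
Since $\theta$ is constant on $[1,\infty)$, the flow $F(w,u)$ changes only if $f(w)<e(1+\eta)f(u)\le6f(u)$. It therefore decreases by at most
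$$6\,Q(w,u)f(u)\,\gamma\delta^{-\sigma}\eta .$$
Summing over $w$, we find that $p(u)$ decreases by at most
$$(2+7\gamma\delta^{-\sigma})\,\eta\,\pi(u)f(u)\le3\delta^{-\sigma}\eta\,\pi(u)f(u)=\tfrac12\kappa\pi(u)f(u).$$
Before the push we had $p(u)>\kappa\pi(u)f(u)$, and the push at most doubles $f(u)$. This proves (8.1).

Summing (8.1) gives $\sum_{u\in R}\pi(u)f(u)\le4/\kappa$ at all times. Since $f(u)=\tau_0(1+\eta)^{j(u)}\ge\tau_0\eta\,j(u)$, the second bound in part 1 follows, and so does termination.

For part 2, we may assume that $f$ is not identically $\tau_0$. Suppose its maximum is attained at $u\ne v$. Then $u\in R$, and $m(w,u)\le1\le m(u,w)$ for all $w$. Hence
$$\sum_wF(w,u)\le\pi(u)(f(u)-\tau_0)\le\sum_wF(u,w).$$
This gives $p(u)\le0$, contrary to (8.1).

For part 3, the stopping condition at $u\in A$ says that
$$1_v(u)\le\sum_wF(u,w)-\sum_wF(w,u)+\kappa\pi(u)f(u).$$
Now use $F(u,w)\le G(u,w)$ and $F(w,u)\ge G(w,u)-2\tau_0Q(w,u)$. □

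We isolate the one step in which the function $\omega$ is used.

**Lemma 8.1.** *If $|a|\le1$ and $|b|\le1$, then*
$$\theta(a)b+\theta(b)(b-a)+\omega(\sigma)\Theta(a)\ge0 .$$

**Proof.** The expression is unchanged when both $a$ and $b$ are negated, so assume $a\ge0$. If $b\ge a$ or $b=0$, every term is nonnegative.

If $b<0$, parts 2 and 1 of Proposition 2.4 give
$$\theta(b)(b-a)=\theta(|b|)(a+|b|)\ge\theta(a+|b|)\,|b|\ge\theta(a)|b|=-\theta(a)b .$$
If $0<b<a$, put $\rho=b/a$. Proposition 2.4(3) gives $\theta(b)\le\rho^{1-\sigma}\theta(a)$, and so
$$\theta(b)(a-b)-\theta(a)b\le\Theta(a)\big(\rho^{1-\sigma}(1-\rho)-\rho\big)\le\omega(\sigma)\Theta(a).\qquad\square$$

**Proof of Lemma 3.3.** Note that $t=(b+Ka)/L$, $a=t-x$, $b=t+Kx$, and $d\le|x|$. Let $E(\xi)=e^\xi-1-\xi\ge0$. We must show that $D\ge c\,\Theta(d)$, where
$$D=-b+\Gamma(b)(e^x-1)+(1+\gamma\theta(a))(e^t-1).$$
Substituting $t+Kx$ for $b$ in the first term gives
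$$D=\gamma J+\Gamma(b)E(x)+(1+\gamma\theta(a))E(t),\qquad\text{where } J=\theta(a)t+(1+\varepsilon/3)\theta(b)x .$$
The coefficients of $E(x)$ and $E(t)$ are both at least $\varepsilon/2$. Hence
$$D\ge\gamma J+\frac\varepsilon2\big(E(x)+E(t)\big).\tag{8.2}$$
Let $h=\max(|x|,|t|)$.

*Case 1: $h\ge1/3$.* The function $E$ is convex, with $E(0)=0$ and $E(\pm1/3)\ge1/21$. Thus $E(\xi)\ge|\xi|/7$ whenever $|\xi|\ge1/3$. Also $|J|\le3h$ and $\Theta(d)\le d\le h$. By (8.2),
$$D\ge\Big(\frac\varepsilon{14}-\frac{3\varepsilon}{50}\Big)h\ge\frac{\varepsilon}{100}\,h\ge c\,\Theta(d).$$

*Case 2: $h<1/3$.* Now $|a|\le2h\le1$ and $|b|\le3h\le1$. Using $K=\omega(\sigma)+\varepsilon$, we can write
$$LJ=\big[\theta(a)b+\theta(b)(b-a)+\omega(\sigma)\Theta(a)\big]+\varepsilon\Theta(a)+\frac\varepsilon3\big(\Theta(b)-\theta(b)a\big).$$
The term in square brackets is nonnegative by Lemma 8.1. Moreover,
$$\theta(b)a\le\tfrac12\Theta(b)+2\Theta(a).$$
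This is clear if $|a|\le|b|/2$, and otherwise follows from $|\theta(b)|\le\theta(2|a|)\le2\theta(|a|)$. Therefore $LJ\ge\frac\varepsilon3\Theta(a)+\frac\varepsilon6\Theta(b)$. As $L\le3$, we get
$$J\ge\frac{\varepsilon}{18}\big(\Theta(a)+\Theta(b)\big).$$
Finally, $d\le|x|\le2\max(|a|,|b|)$, so Proposition 2.4 gives $\Theta(d)\le4(\Theta(a)+\Theta(b))$. By (8.2),
$$D\ge\gamma J\ge\frac{\gamma\varepsilon}{72}\Theta(d)=c\,\Theta(d).\qquad\square$$

**Proof of Lemma 3.4.** For $y\in[-\Lambda,0]^X$, let
$$P_y(u)=\mathcal Ly(u)+3\ell(u)-\kappa\pi(u).$$
Consider the map that sends $y$ to $y-P_y$ and then truncates each coordinate to $[-\Lambda,0]$. It is continuous, so by Brouwer's theorem it has a fixed point $y$. At this point,
$$P_y(u)\le0\ \text{ if }y(u)>-\Lambda,\qquad P_y(u)\ge0\ \text{ if }y(u)<0.\tag{8.3}$$
The first statement is part 1.

For the other two parts, we use that $\Gamma\ge K$ on $[0,\infty)$, that $\Gamma\le K$ on $(-\infty,0]$, and that stationarity gives
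$$Q(X,u)-Q(u,X)\le\pi(u)-Q(u,X)=\ell(u).\tag{8.4}$$

If $y(u)=-\Lambda$, then $y(w)\ge y(u)$ for all $w\in X$. Hence
$$\mathcal Ly(u)\le K\big(Q(X,u)-Q(u,X)\big)\le2\ell(u),$$
which proves part 2.

For part 3, let $B=\{u\in X:y(u)<0\}$. We bound the two kinds of terms in $\sum_{u\in B}\mathcal Ly(u)$ separately. If $u\in X\setminus B$, then $y(u)-y(w)\ge0$ for all $w\in X$. So the terms not involving $\Gamma$ sum to at most
$$\sum_{u,w\in X}Q(u,w)\big(y(u)-y(w)\big)=\sum_{u\in X}\big(-y(u)\big)\big(Q(X,u)-Q(u,X)\big)\le\Lambda\,\pi(\partial X),$$
where we used (8.4) and $\sum_{u\in X}\ell(u)=\pi(\partial X)$.

Among the terms involving $\Gamma$, those from links with both ends in $B$ cancel. The function $y$ rises along links from $B$ to $X\setminus B$, and falls along links from $X\setminus B$ to $B$. The remaining terms therefore sum to at most
$$K\big(Q(X\setminus B,B)-Q(B,X\setminus B)\big)=K\big(Q(X,B)-Q(B,X)\big)\le2\pi(\partial X),$$
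again by (8.4). Summing the second statement of (8.3) over $B$ now gives
$$\kappa\pi(B)\le\sum_{u\in B}\big(\mathcal Ly(u)+3\ell(u)\big)\le(\Lambda+5)\,\pi(\partial X).\qquad\square$$

**Proof of Lemma 3.5.** We use the following theorem of [Aumann and Rabani 98, Linial et al. 95]. In an undirected graph with nonnegative capacities and with demands on $h\ge1$ pairs of vertices, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a cut whose ratio of capacity to separated demand is within a factor $O(\log(h+1))$ of the minimum.

Let $H=\{u:\pi(u)\ge\mu/(16k)\}$. Then $\pi(S\setminus H)\le\mu/16\le\pi(S)/8$. Since (3.1) fails, we have $|H|\le16k/\mu=O(k^3)$. We run two procedures and keep the valid cut of smaller conductance.

The first procedure, which is skipped if $|H|<2$, applies the theorem above. Each pair $\{u,w\}$ receives capacity $\frac12(Q(u,w)+Q(w,u))$, so the cut defined by $T$ has capacity $\pi(\partial T)$. Each pair in $H$ receives demand $\pi(u)\pi(w)/\pi(H)$. The demand separated by $T$ is
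$$\frac{\pi(H\cap T)\,\pi(H\setminus T)}{\pi(H)}\le\bar\pi(T).$$
If $\pi(H\setminus S)\ge\pi(S)/8$, then $S$ separates demand at least $\pi(S)/16$, and so its ratio is at most $16\alpha$. In this case the cut found has conductance $O(\alpha\log k)$ with probability at least $1/2$.

The second procedure is a cut improvement step in the manner of [Andersen and Lang 08]. Let
$$g(T)=\pi(T\cap H)-\pi(T)\pi(H),$$
which is a sum over the vertices of $T$. Use Proposition 2.1 to minimize $\pi(\partial T)-4\alpha g(T)$ over $T\subseteq V$. We have $|g(T)|\le\pi(T)$ and $g(T)=-g(V\setminus T)$, so $g(T)\le\bar\pi(T)$.

If $\pi(H\setminus S)<\pi(S)/8$, then $\pi(H)\le9/16$, and
$$g(S)\ge\Big(\frac78-\frac9{16}\Big)\pi(S)=\frac5{16}\pi(S).$$
The objective is then negative at $S$. Hence its minimizer satisfies $\pi(\partial T)<4\alpha\bar\pi(T)$, and has conductance less than $4\alpha$. □
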